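# Symmetric Iterative Proportional Fitting with Arbitrary Monotone Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Iterative Proportional Fitting (SIPF) repeatedly replaces a symmetric non-negative matrix by the entry-wise geometric mean of its row-fitted and column-fitted versions. Kurras (2015) proves convergence when the target marginals are feasible. We prove convergence for every monotone mean function and every input, feasible or not, along a path of finite length. Such a mean solves all feasible instances if and only if it lies strictly between the minimum and the maximum. For smooth means we determine the marginals and the zero pattern of the limit. We also show that the error is either geometrically small or of exact order $1/k$, according to a criterion that depends neither on the mean nor on the positive weights. Finally, we answer a question of Kurras in the negative: the limit is an $f$-divergence projection of the input for no mean other than the geometric one.

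## 1 INTRODUCTION

Iterative Proportional Fitting (IPF) adjusts a non-negative matrix $W$ to prescribed marginals by re-scaling rows and columns in turn. If the marginals can be attained without leaving the support of $W$, the iterates converge. The convergence is geometric exactly when no positive entry is forced to vanish (Soules, 1991; Achilles, 1993). Otherwise the marginal error has order $1/k$, where the lower bound is due to Qu et al. (2025) and the upper bound to Wang (2026). For infeasible marginals the iterates oscillate between two accumulation points (Gietl and Reffel, 2013; Brossard and Leuridan, 2018).

For symmetric $W$ and a common target $\mathbf f$ for rows and columns, Kurras (2015) applies both re-scalings at once and merges the results entry-wise by a mean function $m$. This defines the *$m$-sequence*. His main result, Theorem 4.3 of that paper, concerns the geometric mean $m_G$ and feasible $\mathbf f$. In this case the sequence converges to the relative-entropy projection of $W$. Knight et al. (2014) had treated $\mathbf f=\mathbf 1$. Kurras observes that the minimum and the maximum can produce wrong marginals. He asks whether, for $m\neq m_G$, the limit is related to $W$ by some $f$-divergence.

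Some particular means are covered by the theory of multiplicative updates. The geometric mean gives an instance of generalized iterative scaling (Darroch and Ratcliff, 1972), and the arithmetic mean $m_A$ gives an instance of the EM algorithm of emission tomography. Both converge even without feasibility (Byrne, 1993; Vardi et al., 1985). Hölder means give descent methods for $\alpha$-divergences, see Cichocki et al. (2011) and the related convergence analysis of Zhao and Tan (2016). These analyses use a divergence matched to the formula of the mean. The entropy argument of Kurras adapts to means between $m_G$ and $m_A$ on feasible inputs, but it uses both of these bounds.

In this work we use only the order structure of the mean. In Section 4 we prove convergence for all monotone means and all inputs, and we identify the means that always fit feasible marginals. We then establish the alternative between a geometric rate and rate $1/k$ for all smooth means, including on infeasible inputs. In Section 5 we answer the question on $f$-divergences for all mean functions. Section 6 collects some consequences. The proofs do not rely on any of the convergence theorems cited above.

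## 2 PRELIMINARIES

Let $\mathcal S$ be the set of symmetric non-negative $n\times n$ matrices with positive row sums. We write $E(X):=\{ij\mid x_{ij}\neq0\}$, $\|X\|:=\max_{i,j}|x_{ij}|$ and $u_+:=\max(u,0)$. Sums over $i,j$ run over ordered pairs.

**Inputs.** An *input* is a pair $W\in\mathcal S$, $\mathbf f\in\mathbb R^n_{>0}$. The elements of $E(W)$ are its *edges*. Following Kurras (2015), we put

$$\Omega(\mathbf r,\mathbf c,W):=\{X\ge 0\mid X\mathbf 1=\mathbf r,\ X^T\mathbf 1=\mathbf c,\ E(X)\subseteq E(W)\},$$

with a dot in place of $\mathbf c$ if the column sums are free. The symmetric matrices in $\Omega(\mathbf f,\mathbf f,W)$ form the set $\mathcal S(\mathbf f,W)$. The input is *feasible* if this set is non-empty.

**Mean functions.** A *mean function* is a symmetric map $m:\mathbb R_{>0}^2\to\mathbb R_{>0}$ with $\min(x,y)\le m(x,y)\le\max(x,y)$ and $m(tx,ty)=t\,m(x,y)$ for $t>0$. We call it

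- *monotone* if it is non-decreasing in each argument,
- *strict* if $m(x,y)\notin\{x,y\}$ whenever $x\ne y$,
- *smooth* if it is continuously differentiable with positive partial derivatives.

Smooth means are monotone and strict. They include the Hölder means of finite order, the logarithmic mean, and their convex combinations.

If $m$ is monotone and $m(a,b)=1$, then

$$\min(x/a,\,y/b)\ \le\ m(x,y)\ \le\ \max(x/a,\,y/b). \tag{1}$$

Indeed, if $u$ and $v$ denote the two bounds, then $u=m(ua,ub)\le m(x,y)\le m(va,vb)=v$. Together with homogeneity, (1) shows that monotone means are continuous.

## 3 SYMMETRIZATION

**The $m$-sequence.** Let $W^{(0)}:=W$, and for $k\ge0$ let

$$\mathbf d^{(k)}:=W^{(k)}\mathbf 1,\qquad s_i^{(k)}:=\frac{f_i}{d_i^{(k)}},\qquad m^{(k)}_{ij}:=m\big(s_i^{(k)},s_j^{(k)}\big),\qquad w^{(k+1)}_{ij}:=w^{(k)}_{ij}\,m^{(k)}_{ij}.$$

All iterates lie in $\mathcal S$ and have the same edges. SIPF is the case $m_G(x,y)=\sqrt{xy}$. We call the $s_i^{(k)}$ the *ratios*, and we write $\Delta_k:=\|W^{(k+1)}-W^{(k)}\|$. When a single step is analyzed, we drop the superscript $k$ and mark step $k+1$ by a prime. Thus

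$$f_i=\sum_j w_{ij}s_i,\qquad d_i=\sum_jw_{ij},\qquad d_i'=\sum_jw_{ij}m_{ij}. \tag{2}$$

The first lemma is the $L_1$-monotony of Kurras (2015, Lemma 4.4), with the effect of the diagonal made explicit.

**Lemma 3.1 ($L_1$-monotony).** *For every mean function, each step satisfies*

$$\|\mathbf f-\mathbf d'\|_1\le\sum_i(1-w_{ii}/d_i)\,|f_i-d_i|.$$

*Proof.* By (2), $f_i-d_i'=\sum_{j\ne i}w_{ij}(s_i-m_{ij})$. Since $m_{ij}$ lies between $s_i$ and $s_j$,

$$\|\mathbf f-\mathbf d'\|_1\le\sum_{i<j}w_{ij}|s_i-s_j|\le\sum_i(d_i-w_{ii})\,|s_i-1|.\qquad\square$$

## 4 CONVERGENCE

In this section we study the existence of the limit, its marginals, and the rate at which it is approached.

### 4.1 Convergence of the $m$-sequence

**Theorem 4.1 (Convergence for monotone means).** *Let $m$ be a monotone mean function.*

*(i) For every input, the $m$-sequence converges to some $\widehat W\in\mathcal S$. With $\widehat{\mathbf d}:=\widehat W\mathbf 1$, for all $k\ge0$,*

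$$\sum_{l\ge k}\Delta_l\ \le\ 3^n\sup_{l\ge k}\|\mathbf d^{(l)}-\widehat{\mathbf d}\|_1\ \le\ 2\cdot3^n\,\|\mathbf f-\mathbf d^{(k)}\|_1. \tag{3}$$

*(ii) If $m$ is strict, then $\widehat W$ minimizes $\|\mathbf f-X\mathbf 1\|_1$ among all symmetric $X\ge0$ with $E(X)\subseteq E(W)$. In particular, $\widehat W\in\mathcal S(\mathbf f,W)$ for every feasible input.*

*(iii) If $m$ is not strict, then $\widehat W\mathbf 1\neq\mathbf f$ for some feasible $2\times2$ input.*

The proof uses a whole family of decreasing functions. Call $(a,b)$ a *level* if $a\ge b>0$ and $m(a,b)=1$. For a level, define

$$V_{a,b}(\mathbf d):=\sum_i\big[(f_i/a-d_i)_++(d_i-f_i/b)_+\big].$$

This is the $L_1$-distance from $\mathbf d$ to the box $\prod_i[f_i/a,\,f_i/b]$. The level $(1,1)$ gives the error in Lemma 3.1. We need two lemmas, both for monotone $m$. The first shows that no box distance ever increases, and that in each step one of them drops by at least the step length.

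**Lemma 4.2 (Box monotony).** *For every $k$ and every level, $V_{a,b}(\mathbf d^{(k+1)})\le V_{a,b}(\mathbf d^{(k)})$. For every $k$ there is a level with $V_{a,b}(\mathbf d^{(k+1)})\le V_{a,b}(\mathbf d^{(k)})-\Delta_k$.*

*Proof.* Put $u_i:=s_i/a$ and $v_j:=s_j/b$. By (2) and symmetry,

$$
\begin{aligned}
V_{a,b}(\mathbf d)&=\sum_{i,j}w_{ij}\big[(u_i-1)_++(1-v_j)_+\big],\\
V_{a,b}(\mathbf d')&\le\sum_{i,j}w_{ij}\big[(u_i-m_{ij})_++(m_{ij}-v_j)_+\big].
\end{aligned}
$$

By (1), $m_{ij}$ lies between $u_i$ and $v_j$. Hence the second bracket equals $(u_i-v_j)_+$, which is at most the first bracket. This proves the first claim term by term.

Now choose $pq$ with $w_{pq}|m_{pq}-1|=\Delta_k$, ordered so that $s_p\ge s_q$. Then $(a,b):=(s_p/m_{pq},\,s_q/m_{pq})$ is a level, and $u_p=v_q=m_{pq}$. The term $pq$ therefore equals $\Delta_k$ in the first sum and $0$ in the second. $\square$

The second lemma keeps the marginals away from zero.

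**Lemma 4.3 (Marginal bounds).** *There is a level with $f_i/a\le d_i^{(k)}\le f_i/b$ for all $i$ and all $k\ge1$.*

*Proof.* Let $T:=\max_{i,j}s_j^{(0)}/s_i^{(0)}$, $b:=1/m(1,T)$ and $a:=Tb=1/m(1,1/T)$. This is a level. In the first step,

$$d_i'/f_i=\sum_j(w_{ij}/d_i)\,m(1,s_j/s_i)\in[1/a,\,1/b].$$

So $V_{a,b}(\mathbf d^{(1)})=0$, and Lemma 4.2 preserves this. $\square$

We now group the steps by direction. This idea is familiar from length bounds for steepest descent curves and self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015). For the marginals of IPF, Brossard and Leuridan (2018) use a finite-variation theorem for products of stochastic matrices instead.

*Proof (of Theorem 4.1).* (i) For each $l$, let $V_l$ be a box distance that drops by at least $\Delta_l$ in step $l$. It is convex and has a subgradient $\sigma^{(l)}\in\{-1,0,1\}^n$ at $\mathbf d^{(l)}$. Since $V_l$ does not increase afterwards,

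$$\Delta_l\le V_l(\mathbf d^{(l)})-V_l(\mathbf d^{(l')})\le\langle\sigma^{(l)},\,\mathbf d^{(l)}-\mathbf d^{(l')}\rangle\qquad\text{for all }l'>l. \tag{4}$$

Fix $k<N$ and a vector $\sigma$. Let $l_1<\dots<l_r$ be the indices in $[k,N)$ with $\sigma^{(l)}=\sigma$, and put $l_{r+1}:=N$. Apply (4) to the pairs $(l_j,l_{j+1})$. The right-hand sides telescope, so $\sum_{j\le r}\Delta_{l_j}\le\|\mathbf d^{(l_1)}-\mathbf d^{(N)}\|_1$. Summing over the $3^n$ possible vectors $\sigma$ and using Lemma 3.1, we get

$$\sum_{k\le l<N}\Delta_l\le3^n\max_{k\le l<N}\|\mathbf d^{(l)}-\mathbf d^{(N)}\|_1\le2\cdot3^n\|\mathbf f-\mathbf d^{(k)}\|_1.$$

Thus the sequence converges, and $N\to\infty$ gives (3). Lemma 4.3 shows that $\widehat W\in\mathcal S$.

(ii) Put $\widehat s_i:=f_i/\widehat d_i$ and $\widehat m_{ij}:=m(\widehat s_i,\widehat s_j)$. On an edge, the quotients $w_{ij}^{(k+1)}/w_{ij}^{(k)}$ tend to $\widehat m_{ij}$. As the entries converge,

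$$\widehat m_{ij}\le1\ \text{ on }E(W),\qquad\widehat m_{ij}=1\ \text{ on }E(\widehat W). \tag{5}$$

Let $\sigma_i:=\operatorname{sign}(\widehat s_i-1)$. By strictness, $\sigma_i+\sigma_j>0$ implies $\widehat m_{ij}>1$, and $\sigma_i+\sigma_j<0$ implies $\widehat m_{ij}<1$. Hence $\sigma_i+\sigma_j\le0$ on $E(W)$, with equality on $E(\widehat W)$. Every $X$ as in the statement therefore satisfies

$$\langle\sigma,X\mathbf 1\rangle=\tfrac12\sum_{i,j}(\sigma_i+\sigma_j)x_{ij}\le0=\langle\sigma,\widehat{\mathbf d}\rangle.$$

It follows that $\|\mathbf f-X\mathbf 1\|_1\ge\langle\sigma,\mathbf f-X\mathbf 1\rangle\ge\langle\sigma,\mathbf f-\widehat{\mathbf d}\rangle=\|\mathbf f-\widehat{\mathbf d}\|_1$.

(iii) By symmetry and homogeneity, $m(1,t)=1$ for some $t\ne1$. Take $W=\begin{pmatrix}t&1\\1&0\end{pmatrix}$ and $\mathbf f=(t+1,t)$. The ratios are $(1,t)$, so the sequence is constant and misses $\mathbf f$. However, $\begin{pmatrix}1&t\\t&0\end{pmatrix}\in\mathcal S(\mathbf f,W)$. $\square$

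Monotonicity cannot be omitted from (i). Take a continuous strict mean with $m(1,5)=4$ and $m(1,10)=2$. Consider the path with center $1$, leaves $2$ and $3$, and $\mathbf f=(15,1,1)$. Its weights $(w_{12},w_{13})$, started at $(2,4)$, alternate between $(2,4)$ and $(4,2)$.

### 4.2 Marginals of the limit

Among the column sums $\mathbf c$ of matrices in $\Omega(\mathbf f,\cdot,W)$, let $\mathbf g$ be the unique minimizer of $\sum_jc_j^2/f_j$. It depends only on $\mathbf f$ and $E(W)$. For feasible inputs, $\mathbf g=\mathbf f$ by the Cauchy–Schwarz inequality. This vector is the lexicographically optimal base of Fujishige (1980), which also describes the oscillation of IPF (Hayashi et al., 2024).

We call an edge *tight* if $g_ig_j=f_if_j$, and *slack* otherwise.

**Proposition 4.4 (Limit marginals).** *Let $m$ be strictly increasing in each argument. Then, for every input,*

$$\widehat d_i=m(f_i,g_i)\qquad\text{for all }i.$$

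*An edge is tight if and only if $\widehat m_{ij}=1$. The set $\Omega(\mathbf f,\mathbf g,W)$ contains $\operatorname{diag}(\widehat{\mathbf s})\widehat W$, and all its members vanish on slack edges.*

*Proof.* Every row of $\widehat W$ has a positive entry. So by (5), the equation $m(\widehat s_i,s_i^*)=1$ has a solution $s_i^*$, which is unique. On each edge we have $\widehat s_j\le s_i^*$ and $\widehat s_i\le s_j^*$, and each of these is an equality exactly when $\widehat m_{ij}=1$. Hence $\lambda_i:=s_i^*/\widehat s_i$ satisfies $\lambda_i\lambda_j\ge1$ on edges, with equality exactly when $\widehat m_{ij}=1$.

The matrix $P:=\operatorname{diag}(\widehat{\mathbf s})\widehat W$ has row sums $\mathbf f$. By (5), its column sums are $p_j=s_j^*\widehat d_j=\lambda_jf_j$. For any $X\in\Omega(\mathbf f,\cdot,W)$ with column sums $\mathbf c$,

$$\sum_j\lambda_jc_j=\sum_{i,j}x_{ij}\lambda_j\ge\sum_if_i/\lambda_i. \tag{6}$$

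Equality holds if and only if $\widehat m_{ij}=1$ on $E(X)$, so in particular for $X=P$. Therefore $\sum_j(p_j/f_j)(c_j-p_j)\ge0$ for all such $\mathbf c$. This is the optimality condition for the convex problem defining $\mathbf g$, so $\mathbf p=\mathbf g$.

Now $m(f_i,g_i)=\widehat d_i\,m(\widehat s_i,s_i^*)=\widehat d_i$. The claim on tight edges follows from $\lambda_i=g_i/f_i$. Finally, every $X\in\Omega(\mathbf f,\mathbf g,W)$ gives equality in (6). $\square$

### 4.3 Rate of convergence

Let $E^*$ be the union of the sets $E(Q)$ over $Q\in\Omega(\mathbf f,\mathbf g,W)$. A tight edge outside $E^*$ is called *critical*. This notion depends only on $\mathbf f$ and $E(W)$. For a feasible input all edges are tight. Averaging and symmetrizing then shows that no edge is critical if and only if some $X\in\mathcal S(\mathbf f,W)$ has $E(X)=E(W)$.

**Theorem 4.5 (Support and rate).** *Let $m$ be smooth. For every input, $E(\widehat W)=E^*$. Both $\|W^{(k)}-\widehat W\|$ and $\|\mathbf d^{(k)}-\widehat{\mathbf d}\|_1$ are*

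*(i) $O(q^k)$ for some $q<1$, if there is no critical edge;*

*(ii) $\Theta(1/k)$, if there is a critical edge.*

Throughout this subsection, $m$ is smooth and $k$ is sufficiently large. The positive constants $c,C$ may depend on $m$ and on the input, and may change from line to line. Call a tight edge *vanishing* if $\widehat w_{ij}=0$. At the end of the proof these turn out to be the critical edges. Put

$$R_k:=\sum_{l\ge k}\Delta_l,\qquad e_k:=\|\mathbf d^{(k)}-\widehat{\mathbf d}\|_1,\qquad\nu_k:=\sum_{ij\text{ slack}}w_{ij}^{(k)},\qquad\mu_k:=\sum_{ij\text{ vanishing}}w_{ij}^{(k)}.$$

Slack edges have $\widehat m_{ij}<1$. So $\nu_k$ decays geometrically, and $\Delta_k\ge c\,\nu_k$.

The first lemma shows that the remaining length is comparable to the error.

**Lemma 4.6 (Remaining length).** *We have*

$$\|W^{(k)}-\widehat W\|\le R_k\le3^n(e_k+\nu_k)\le2n^2\,3^n\,\|W^{(k)}-\widehat W\|.$$

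*Proof.* The outer inequalities are immediate. For the middle one, let $y_i:=s_i/\widehat s_i=\widehat d_i/d_i$. Then

$$\widehat d_i-d_i'=\sum_jw_{ij}(y_i-m_{ij}), \tag{7}$$

and hence

$$e_k=\tfrac12\sum_{i,j}w_{ij}\big[|y_i-1|+|y_j-1|\big],\qquad e_{k+1}\le\tfrac12\sum_{i,j}w_{ij}\big[|y_i-m_{ij}|+|y_j-m_{ij}|\big].$$

On a tight edge, (1) places $m_{ij}$ between $y_i$ and $y_j$, so the second bracket is at most the first. On a slack edge we have $m_{ij}<1$, and the second bracket exceeds the first by at most $2(1-m_{ij})$. Thus $e_{k+1}\le e_k+\nu_k-\nu_{k+1}$. Consequently $\sup_{l\ge k}e_l\le e_k+\nu_k$, and (3) applies. $\square$

The second lemma shows that a step can be short only when vanishing edges account for a fixed fraction of the error.

**Lemma 4.7 (Step length).** *There is $c>0$ such that for every large $k$ at least one of the following holds:*

*(A) $\Delta_k\ge cR_k$;*

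*(B) $\mu_k\ge cR_k$ and $\Delta_k\ge cR_k^2$.*

*Proof.* If $\nu_k\ge e_k$, then (A) follows from $\Delta_k\ge c\,\nu_k$ and Lemma 4.6. So assume $e_k>\nu_k$. Put $\mathbf x:=\widehat{\mathbf d}-\mathbf d$ and $M:=\max_i|x_i|>0$. Lemma 4.6 gives $M\ge cR_k$.

We have $s_i-\widehat s_i=f_ix_i/(d_i\widehat d_i)$. By the mean value theorem there is $\gamma\in(0,1)$, independent of $k$, such that on every tight edge

$$m_{ij}-1=\alpha x_i+\beta x_j\qquad\text{for some }\alpha,\beta\in[\gamma,1/\gamma]. \tag{8}$$

Let $\Lambda:=2/\gamma^2$. The $n$ disjoint open intervals $(M\Lambda^{-r},M\Lambda^{1-r})$, $r=1,\dots,n$, do not contain $M$. So one of them, say $(\tau,\Lambda\tau)$, contains no $|x_i|$. Note that $\tau\ge M\Lambda^{-n}$. Put $\sigma_i:=\operatorname{sign}x_i$ if $|x_i|\ge\Lambda\tau$, and $\sigma_i:=0$ otherwise. On a tight edge with $\sigma_i+\sigma_j\ne0$, (8) gives

$$|m_{ij}-1|\ge\gamma\Lambda\tau-\tau/\gamma=\tau/\gamma\ge cM. \tag{9}$$

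Moreover,

$$M\le\langle\sigma,\mathbf x\rangle=\tfrac12\sum_{i,j}(\sigma_i+\sigma_j)(\widehat w_{ij}-w_{ij}).$$

Hence some edge has $\sigma_i+\sigma_j\ne0$ and $|\widehat w_{ij}-w_{ij}|\ge M/n^2$. There are three cases.

- If it is slack, then $\nu_k\ge M/n^2$, which gives (A).
- If $\widehat w_{ij}>0$, then it is tight and $w_{ij}\ge c$, so (9) gives (A).
- If it is vanishing, then $\mu_k\ge w_{ij}\ge M/n^2$, so (9) gives (B). $\square$

The last step of the following proof uses the logarithmic potential of Pretzel (1980) and Kurras (2015). For a general mean we do not have its monotonicity, and we bound its increments instead.

*Proof (of Theorem 4.5).* **Upper bounds.** Recall that $R_{k+1}=R_k-\Delta_k$ and $R_k\to0$. If no edge is vanishing, then $\mu_k=0$ and (A) always holds. So $R_k$ decays geometrically. In any case $R_{k+1}\le R_k-cR_k^2$. This gives $1/R_{k+1}\ge1/R_k+c$ as long as $R_{k+1}>0$, so $R_k=O(1/k)$.

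**Lower bound.** Suppose some edge is vanishing. Then $\mu_k>0$ and $\mu_k\to0$. By (8) and Lemma 4.6,

$$\mu_{k+1}\ge(1-CR_k)\,\mu_k. \tag{10}$$

Consider $z_k:=R_k/\mu_k$. In case (A), $z_{k+1}\le z_k(1-c)/(1-CR_k)\le z_k$. In case (B), $z_{k+1}\le2z_k\le2/c$. Hence $z_k$ is bounded, and (10) becomes $\mu_{k+1}\ge(1-C\mu_k)\mu_k$. Thus $1/\mu_{k+1}\le1/\mu_k+2C$, and $R_k\ge\mu_k/n^2\ge c/k$.

By Lemma 4.6 and the geometric decay of $\nu_k$, this proves (i) and (ii) with "vanishing" in place of "critical". It remains to show $E(\widehat W)=E^*$.

**Support.** Proposition 4.4 gives $E(\widehat W)\subseteq E^*$. Conversely, let $Q\in\Omega(\mathbf f,\mathbf g,W)$ and $A:=\operatorname{diag}(\widehat{\mathbf s})^{-1}Q$. The matrix $A$ is supported on tight edges, where $\widehat s_i=s_j^*$. Its row sums are $\widehat d_i$, and its column sums are $g_j/s_j^*=\widehat d_j$.

Put $\theta_i:=\widehat s_i\,\partial_1m(\widehat s_i,s_i^*)$. On a tight edge, symmetry and Euler's identity for homogeneous functions give $\theta_i+\theta_j=1$. We already know that $y_i=1+O(1/k)$. So on tight edges

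$$m_{ij}=\theta_iy_i+\theta_jy_j+o(1/k). \tag{11}$$

Using (7), (11) and the geometric decay of the slack weights, we obtain

$$\sum_i\theta_i(\widehat d_i-d_i')=\tfrac12\sum_{i,j}w_{ij}\big[\theta_iy_i+\theta_jy_j-(\theta_i+\theta_j)m_{ij}\big]=o(1/k). \tag{12}$$

Now let $v_k:=\sum_{ij\in E(A)}a_{ij}\log w_{ij}^{(k)}$. By (11), and by (12) for the preceding step,

$$v_{k+1}-v_k=2\sum_i\theta_i\widehat d_i(y_i-1)+o(1/k)=2\sum_i\theta_i(\widehat d_i-d_i)+o(1/k)=o(1/k).$$

Hence $v_k=o(\log k)$. If some edge had $a_{ij}>0=\widehat w_{ij}$, then $w_{ij}^{(k)}=O(1/k)$. As all entries are bounded, this would give $v_k\le C-a_{ij}\log k$, a contradiction. So $E(Q)\subseteq E(\widehat W)$. $\square$

## 5 OPTIMALITY OF THE LIMIT

For $m=m_G$ and a feasible input, the limit minimizes the relative entropy to $W$ over $\mathcal S(\mathbf f,W)$ (Kurras, 2015, Theorem 4.3). In this section we show that no other mean has an analogous property. Part (i) makes no regularity assumption on $m$. Part (ii) covers, for example, the separable Bregman divergences.

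**Theorem 5.1 (Only the geometric mean projects).** *Let $m$ be a mean function. Suppose that one of the following holds for all inputs with $n\in\{2,3\}$ and entry-wise positive $W$.*

*(i) The $m$-sequence converges to a minimizer of $\sum_{i,j}w_{ij}\,\varphi(x_{ij}/w_{ij})$ over $X\in\mathcal S(\mathbf f,W)$. Here $\varphi:[0,\infty)\to(-\infty,\infty]$ is a fixed convex function that is finite and not affine on $(0,\infty)$.*

*(ii) The mean is continuous, and the $m$-sequence converges to the unique minimizer of $\sum_{i,j}\Phi(x_{ij},w_{ij})$ over $X\in\mathcal S(\mathbf f,W)$. Here $\Phi$ is a fixed function with values in $(-\infty,\infty]$ that is finite at positive arguments.*

*Then $m=m_G$. In case (i), moreover, $\varphi$ equals a positive multiple of $x\log x$ plus an affine function on $(0,\infty)$.*

The proof perturbs an input by edges of very small weight. It needs two lemmas, which hold for every mean function. The first controls the tail of the iteration uniformly.

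**Lemma 5.2 (Heavy diagonal).** *Suppose that $w^{(0)}_{ii}\ge\frac34f_i$ for all $i$, and that $\|\mathbf f-\mathbf d^{(0)}\|_1\le\delta\min_if_i$ with $\delta\le1/6$. Then $|\log m_{ij}^{(k)}|\le2^{1-k}\delta$ for all $i,j,k$. In particular, the $m$-sequence converges to some $\widehat W\in\mathcal S(\mathbf f,W)$, and $|\log(\widehat w_{ij}/w^{(0)}_{ij})|\le4\delta$ on all edges.*

*Proof.* Let $\delta_k:=\|\mathbf f-\mathbf d^{(k)}\|_1/\min_if_i$, so that $|1/s_i^{(k)}-1|\le\delta_k$. If $\delta_l\le2^{-l}\delta$ for all $l\le k$, then

$$\frac{w_{ii}^{(k)}}{d_i^{(k)}}=\frac{w_{ii}^{(0)}}{f_i}\prod_{l\le k}s_i^{(l)}\ge\tfrac34e^{-2\delta}\ge\tfrac12.$$

Lemma 3.1 then gives $\delta_{k+1}\le\delta_k/2$. By induction, $\delta_k\le2^{-k}\delta$ for all $k$, so $|\log s_i^{(k)}|\le2^{1-k}\delta$. The same bound holds for the mean of two ratios. $\square$

The second lemma shows that the mean can be read off from the limit on a light edge. Write $\rho_{ij}:=\widehat w_{ij}/w_{ij}^{(0)}$.

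**Lemma 5.3 (Light edge).** *Consider a family of positive $2\times2$ inputs in which the off-diagonal entry tends to $0$, while the diagonal entries and $\mathbf f$ have finite positive limits. Eventually the $m$-sequence has a positive limit, and $\rho_{ij}/m_{ij}^{(0)}\to1$ for all $i,j$.*

*Proof.* The initial ratios are bounded. So $w_{12}^{(1)}\to0$ and $w_{ii}^{(1)}=f_iw_{ii}^{(0)}/d_i^{(0)}=f_i+o(1)$. Apply Lemma 5.2 to $W^{(1)}$ with $\delta\to0$. $\square$

The proof of (ii) uses that a minimizer of a separable cost remains optimal on sub-blocks. Consistency properties of this kind appear as axioms in Balinski and Demange (1989) and Csiszár (1991).

*Proof (of Theorem 5.1).* **Case (ii).** Let $(B^{(k)})$ be the $m$-sequence of $B=\frac1{100}\begin{pmatrix}100&1\\1&99\end{pmatrix}$ with target $\mathbf 1$, and let $r_i^{(k)}$ be its ratios. By Lemma 5.2, $r_i^{(k)}\to1$ geometrically, and the diagonal entries of the limit exceed $3/4$. Initially $r_1<r_2$, and each step satisfies $d_1'-d_2'=b_{12}(r_2-r_1)$. Hence

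$$r_1^{(k)}<r_2^{(k)}\qquad\text{for all }k. \tag{13}$$

Fix $K\ge0$ and $t>0$. For $\varepsilon\ge0$ consider the input

$$W_\varepsilon:=\begin{pmatrix}B^{(K)}&\varepsilon\mathbf 1\\\varepsilon\mathbf 1^T&1\end{pmatrix},\qquad\mathbf f:=(1,1,t).$$

At $\varepsilon=0$, the first two ratios in step $k$ are $r_i^{(K+k)}$. The third ratio is $t$ in step $0$, and $1$ afterwards.

For every $\delta\in(0,1/6]$, some iterate of $W_0$ satisfies the hypotheses of Lemma 5.2 with strict inequalities. Since $m$ is continuous, so does the same iterate of $W_\varepsilon$ for small $\varepsilon$. Thus $\prod_km_{ij}^{(k)}$ consists of finitely many factors continuous in $\varepsilon$, and a tail in $[e^{-4\delta},e^{4\delta}]$. As $\delta$ is arbitrary, the product is continuous at $\varepsilon=0$. For $i\in\{1,2\}$ and $\varepsilon\to0$ we obtain

$$\rho_{33}\to t,\qquad\rho_{ii}\to r_i^{(K)}e^{\kappa_{i,K}},\qquad\rho_{i3}\to m\big(r_i^{(K)},t\big)\,\pi_{i,K}, \tag{14}$$

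where

$$\kappa_{i,K}:=\sum_{k>K}\log r_i^{(k)},\qquad\pi_{i,K}:=\prod_{k>K}m\big(r_i^{(k)},1\big)$$

do not depend on $t$.

For small $\varepsilon>0$ the limit $\widehat W$ is positive, so it has finite cost. Let $Y$ and $Z$ be the principal submatrices of $\widehat W$ and $W_\varepsilon$ on $\{i,3\}$. Then $Y$ minimizes the cost over $\mathcal S(Y\mathbf 1,Z)$, since a cheaper block could be substituted into $\widehat W$ without changing its marginals. By uniqueness, $Y$ is the limit for the input $(Z,Y\mathbf 1)$. By (14), the initial ratios of this input tend to $r_i^{(K)}e^{\kappa_{i,K}}$ and $t$. Lemma 5.3 therefore gives a second expression for $\lim\rho_{i3}$, and we conclude that

$$m\big(r_i^{(K)}e^{\kappa_{i,K}},\,t\big)=\pi_{i,K}\,m\big(r_i^{(K)},\,t\big)\qquad\text{for all }t>0. \tag{15}$$

Let $h(u):=\log m(e^u,1)$. The numbers $\kappa$ for which $u\mapsto h(u+\kappa)-h(u)$ is constant form a closed subgroup $\Gamma$ of $\mathbb R$. By (15) and homogeneity, $\Gamma$ contains every $\kappa_{i,K}$. Taking differences, it contains $\log r_2^{(K)}-\log r_1^{(K)}$ for all $K\ge1$. By (13) these numbers are positive, and they tend to $0$. Hence $\Gamma=\mathbb R$.

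Since $h(0)=0$, the function $h$ is additive. It is also continuous, hence linear. Symmetry of $m$ gives $h(u)-h(-u)=u$. So $h(u)=u/2$, that is, $m=m_G$.

**Case (i).** Let $\psi$ be the right derivative of $\varphi$ on $(0,\infty)$. It is non-decreasing, right-continuous and not constant. For $x,y>0$ consider the input $\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}$ with target $(1+\varepsilon)(x,y)$. Its initial ratios are exactly $x$ and $y$. By Lemma 5.3, $(\rho_{11},\rho_{22},\rho_{12})\to(x,y,m(x,y))$ as $\varepsilon\to0$.

For small $\varepsilon$ the limit is positive, so it can be moved in both directions along $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ within the feasible set. Optimality yields subgradients $p_{ij}\in\partial\varphi(\rho_{ij})$ with $2p_{12}=p_{11}+p_{22}$. If $\varphi$ is differentiable at $x$, $y$ and $m(x,y)$, then $\varepsilon\to0$ gives

$$2\psi(m(x,y))=\psi(x)+\psi(y). \tag{16}$$

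For arbitrary $x,y$, this applies to $(\lambda x,\lambda y)$ for all but countably many $\lambda$. Letting $\lambda\downarrow1$ proves (16) for all $x,y>0$.

We claim that $\psi$ is strictly increasing. Suppose it is constant on $[x,tx]$ with $t>1$, and put $u:=m(1,t)$. By (16), $2\psi(uz)=\psi(z)+\psi(tz)$ for all $z>0$. If $u\in\{1,t\}$, then $\psi(z)=\psi(tz)$ for all $z$, so $\psi$ is constant. If $1<u<t$, take $z=x/u$ and $z=xt/u$. In both cases two of the points $z,uz,tz$ lie in $[x,tx]$, so $\psi$ has the same constant value on $[z,tz]$. Repeating this covers $(0,\infty)$. Either way we have a contradiction.

It now follows from (16) that $m$ is monotone, hence continuous. Also $\varphi$ is strictly convex on $(0,\infty)$, so minimizers are unique. Case (ii) gives $m=m_G$. Finally, by (16), the strictly increasing function $v\mapsto\psi(e^v)$ satisfies Jensen's midpoint equation. It is therefore affine with positive slope, and integration gives the form of $\varphi$. $\square$

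## 6 APPLICATIONS

**Certificates of infeasibility.** Let $m$ be monotone and strict, and put $U:=\{i\mid\widehat d_i<f_i\}$. The sign relations in the proof of Theorem 4.1(ii) show that the neighborhood $N(U)$ in the graph of $W$ equals $\{i\mid\widehat d_i>f_i\}$, and that

$$\|\mathbf f-\widehat{\mathbf d}\|_1=\sum_{i\in U}f_i-\sum_{i\in N(U)}f_i.$$

So the limit either has marginals $\mathbf f$, or it exhibits a set that violates the weak expansion condition of Kurras (2015, Proposition 5.1). Pukelsheim (2014) gives an analogous $L_1$-formula for IPF.

**Rectangular matrices.** Let $A\ge0$ have no zero row or column, and let $\mathbf r,\mathbf c$ be positive targets. Take $W=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and $\mathbf f=(\mathbf r,\mathbf c)$. One step then replaces $A$ by the entry-wise mean of its row-fitted and column-fitted versions. All results of Section 4 carry over. In particular, this iteration converges for every monotone mean, even where IPF oscillates.

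**The EM algorithm.** Theorem 5.1(ii) applies to $m_A$. Hence, already for degree constraints on at most three vertices, no fixed separable divergence from the starting matrix singles out the solution that EM selects.

## 7 CONCLUSION

Monotonicity of the mean suffices for symmetric fitting to converge on every input, and strictness decides whether feasible marginals are always attained. For smooth means, the support of the limit and the alternative between a geometric rate and rate $1/k$ depend only on $\mathbf f$ and the zero pattern of $W$. The geometric mean is the only one whose limit is an $f$-divergence projection.

The factor $3^n$ in (3) is independent of the mean and of the weights, but we do not know whether it can be made polynomial. The constants in Theorem 4.5 are not explicit, unlike those of Wang (2026) for IPF. We also leave open the convergence for strict non-monotone means on feasible inputs.
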